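# Wilks' Phenomenon without Selection Consistency: A Sharp Threshold for Constrained Likelihood Ratio Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies likelihood ratio inference for a global effect in multi-site regression when the nuisance model is overfitted. Existing chi-square limits for the $\ell_0$-constrained likelihood ratio require the tuning parameter $\kappa$ to equal the unknown sparsity and the support to be recovered exactly. We remove both requirements. For a randomized exposure of fixed dimension and errors with a smooth density, Wilks' phenomenon holds over an arbitrary closed nuisance set as soon as the nuisance fits are consistent. No convergence rate, Donsker condition, convexity or sample splitting is needed. For $d=o(n^{2/3})$ Gaussian exposures, Gaussian errors and a possibly nonconvex nuisance cone of statistical dimension $\delta$, it holds if and only if $\sqrt d\,\delta=o(n)$. The $\ell_0$-constrained test is therefore valid whenever $\kappa$ is at least the true sparsity and $\sqrt d\,\kappa\log(ep/\kappa)=o(n)$, for every nuisance design and all signal strengths. We also establish the corresponding sharp threshold for a class of Gaussian designs in which the exposure is confounded with the nuisance covariates.

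**Keywords:** Multi-site studies, over-selection, profile likelihood, best subset selection, statistical dimension.

## 1. Introduction

Multi-site studies pool their observations to assess a common effect while allowing each site its own nuisance parameters. These parameters often outnumber the observations. A natural test constrains their number, leaves the hypothesized parameters free, and compares the two maximized likelihoods.

Zhu et al. (2020) established Wilks' phenomenon for this constrained likelihood ratio, and Zhao and Shen (2024) brought it to heterogeneous distributed data. Shi et al. (2019) treated folded concave penalties. These results rest on recovering the true support. Zhao and Shen show that their algorithm retains the true variables when $\kappa$ is too large, but their inference requires $\kappa$ to equal the true sparsity. An analyst usually knows only an upper bound, and weak coefficients can make support recovery impossible.

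General theory gives a partial answer. The profile likelihood expansion of Murphy and van der Vaart (2000) uses a Donsker condition. Its analogue in sparse regression is $\kappa\log p=o(\sqrt n)$, which appears for decorrelated tests (Ning and Liu, 2017) and even in randomized experiments (Bloniarz et al., 2016). Results beyond such conditions use sample splitting (Chernozhukov et al., 2018), algorithmic stability (Chen et al., 2022), linear nuisance spaces (Cattaneo et al., 2018), or adjusted estimators under Gaussian designs (Wager et al., 2016; Bellec and Zhang, 2023). They do not cover the likelihood ratio of a discontinuous fit such as best subset selection.

We show that the unmodified likelihood ratio remains valid almost up to the point where the nuisance fit becomes inconsistent, and we determine where it fails. At the true effect, the nuisance fit does not see a randomized exposure. This fact underlies the tests of Rosenbaum (2002) and Shah and Peters (2020). A likelihood ratio also involves the fits at every other value, and these do see the exposure. We control all of them by a change of measure, in the spirit of the information bounds of Russo and Zou (2020), combined with a convexity property shared by all least squares problems.

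Sections 2 and 3 describe the model and the test. Section 4 treats arbitrary nuisance sets, Section 5 treats confounded exposures, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Our Contribution

1. We prove a Wilks theorem for an arbitrary closed nuisance set under consistency alone. The estimated effect has the same limit as least squares with the nuisance known (Theorem 4.1).

2. We give a necessary and sufficient condition for Wilks' phenomenon over nonconvex cones, allowing the hypothesis dimension to grow (Theorem 4.2). For randomized exposures, this validates the $\ell_0$-constrained test without restricted eigenvalues, minimal signal strength or degree of separation, even when $\kappa$ is chosen from the data (Corollary 4.3).

3. We establish the same threshold under confounding. Strong coefficients may lie anywhere, and coefficients of arbitrary size are allowed in generic positions (Theorem 5.1).

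## 2. Heterogeneous Linear Model

Stack the observations from $K$ sites into
$$Y=X\theta^0+f^0+\varepsilon,\qquad f^0\in\mathcal F\subset\mathbb R^n. \tag{1}$$
Here $X\in\mathbb R^{n\times d}$ holds the exposures, $\theta^0$ is their global effect, and the errors have variance $\sigma^2$. The nuisance set $\mathcal F$ is closed. Until Section 5 we condition on the nuisance covariates, so $\mathcal F$ and $f^0$ are nonrandom.

The main example is
$$\mathcal F_\kappa=\mathcal L+\{W\beta:\|\beta\|_0\le\kappa\},\qquad f^0\in\mathcal L+W\beta^0. \tag{2}$$
The matrix $W\in\mathbb R^{n\times p}$ contains the untested global covariates and the block diagonal site-specific covariates. The $q$-dimensional subspace $\mathcal L$ contains unconstrained terms, such as site intercepts.

All dimensions and sets may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $P_X$ for projection onto the columns of $X$.

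## 3. Constrained Likelihood Ratio

Consider $H_0:\theta^0=0$. Other null values reduce to this one by subtraction from $Y$. All results below are stated under $H_0$. Define
$$R_0=\min_{f\in\mathcal F}\|Y-f\|^2,\qquad R_1=\inf_{\theta,\ f\in\mathcal F}\|Y-X\theta-f\|^2,$$
with minimizers $\hat f_0$ and $(\hat\theta,\hat f_1)$. The constrained Gaussian log-likelihood ratio with unknown variance is
$$\Lambda_n=\Lambda_n(\mathcal F)=n\log(R_0/R_1),$$
taken to be infinite if $R_1=0$. We say that *Wilks' phenomenon holds* if
$$\sup_t|\mathbb P(\Lambda_n\le t)-\mathbb P(\chi_d^2\le t)|\to0.$$
For $d\to\infty$, this is the generalized phenomenon $(\Lambda_n-d)/\sqrt{2d}\xrightarrow{d}N(0,1)$.

Our benchmark is $Q=\|P_X\varepsilon\|^2/\sigma^2$. With Gaussian errors $Q\sim\chi_d^2$, so it suffices to show $\Lambda_n=Q+o_P(\sqrt d)$.

In (2), adding elements of $\mathcal L$ to the columns of $X$ changes neither $\Lambda_n$ nor $\hat\theta$. The centering assumptions below therefore allow the mean exposure to vary across sites.

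## 4. Theoretical Results

### 4.1 Consistency is sufficient

**Assumption 1 (Smooth errors).** The errors are i.i.d. with mean zero, variance $\sigma^2$ and a fixed positive density $\varphi$. For some constant $J$,
$$\int\frac{\varphi(t-u)^2}{\varphi(t)}\,dt\le e^{Ju^2}\quad\text{for all }u\in\mathbb R.$$

**Assumption 2 (Exposure).** The dimension $d$ is fixed and $X=Z+E$, where $(Z,E)$ is independent of $\varepsilon$. The rows of $Z$ are independent, centered and uniformly sub-Gaussian, and $\mathbb EZ^TZ/n\to\Omega\succ0$. With probability tending to one, $\|E\|\le b_n=o(\sqrt n)$.

Assumption 1 covers Gaussian, logistic, Laplace and finite-variance Student errors. In Assumption 2, $E=0$ corresponds to a randomized exposure. In an observational study, $H_0$ can be tested by taking $X$ to be the residual from any in-sample regression of the exposure on the covariates. Then $E$ is the error of that regression.

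**Theorem 4.1.** *Let $\mathcal F$ be any closed set and let Assumptions 1 and 2 hold. Suppose that, with probability tending to one, both minima are attained and $\max_i\|\hat f_i-f^0\|\le r_n$, where $(1+b_n)r_n=o(\sqrt n)$. Then*
$$\Lambda_n=Q+o_P(1)\xrightarrow{d}\chi_d^2,\qquad \sqrt n(\hat\theta-\theta^0)\xrightarrow{d}N(0,\sigma^2\Omega^{-1}).$$

For a randomized exposure, the only requirement on the nuisance fits is $\|\hat f_i-f^0\|^2/n\to0$ in probability. The set $\mathcal F$ may describe sparse regressions, low-rank matrices, trees or neural networks.

**Remark 1.** Smoothness of the errors cannot be dropped. Take $W=I_n$, $\mathcal L=\{0\}$, $f^0=0$ and $d=1$, and let $X$ and $\varepsilon$ have independent Rademacher entries. Then $R_0=n-\kappa$, and for $\kappa=o(n)$ the choice $\theta=\kappa/n$ gives
$$R_0-R_1\ge\kappa^2/n-O_P(\kappa/\sqrt n).$$
Thus $\Lambda_n\to\infty$ when $\sqrt n\ll\kappa\ll n$. No argument using only sub-Gaussian tails can pass the $\sqrt n$ barrier.

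### 4.2 The sharp threshold

For a closed cone $\mathcal C\subset\mathbb R^n$, not necessarily convex, put
$$w(y)=\sup\{\langle y,h\rangle:h\in\mathcal C,\ \|h\|\le1\},\qquad \delta=\mathbb Ew(g)^2,\quad g\sim N(0,I_n).$$
For convex cones, $\delta$ is the statistical dimension of Amelunxen et al. (2014). We keep that name in general.

**Theorem 4.2.** *Let $\varepsilon\sim N(0,\sigma^2I_n)$. Let $X$ be independent of $\varepsilon$, with independent, centered, uniformly sub-Gaussian entries of variance one. Put $\rho=(d+\delta)/n$.*

1. *If $\rho\to0$, then for any closed sets with $f^0\in\mathcal F^{(k)}\subset f^0+\mathcal C$, $k=1,\dots,N$,*
$$\max_{k\le N}|\Lambda_n(\mathcal F^{(k)})-Q|=O_P\big(d\rho+\sqrt{d\rho}\,\log(eN)\big). \tag{3}$$

2. *If $X$ is Gaussian, $\mathcal F=f^0+\mathcal C$ and $d^{3/2}=o(n)$, then Wilks' phenomenon holds if and only if*
$$\sqrt d\,\delta=o(n).$$
*If instead $\sqrt d\,\delta/n\to\infty$, the chi-square test at any fixed level rejects with probability at least $1/2-o(1)$.*

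**Corollary 4.3.** *Let $X$ and $\varepsilon$ be as in Theorem 4.2. In (2), let $W$ and $\beta^0$ be arbitrary, let $\max(1,\|\beta^0\|_0)\le\kappa\le p$, and put*
$$\rho_\kappa=\frac{d+q+\kappa\log(ep/\kappa)}n.$$
*If $\sqrt d\,\rho_\kappa\to0$, Wilks' phenomenon holds for $\Lambda_n(\mathcal F_\kappa)$. If also $\rho_\kappa\log^2(e\kappa)\to0$, it holds for $\Lambda_n(\mathcal F_{\hat\kappa})$ for every data-dependent $\hat\kappa$ with $\mathbb P(\|\beta^0\|_0\le\hat\kappa\le\kappa)\to1$.*

The first condition is sharp. Take $\beta^0=0$ and $q=0$, and let the sparse eigenvalues of $W^TW/n$ of order $2\kappa$ be bounded above and below. Sudakov's inequality gives $\delta\asymp\kappa\log(ep/\kappa)$, and the second part of Theorem 4.2 applies.

## 5. Confounded Exposures

### 5.1 Problem Setup and Notations

We now let $W\in\mathbb R^{n\times p}$ denote the whole design, with i.i.d. $N(0,\Sigma)$ rows. The model is $Y=W\beta^0+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $W$. For a set $B$ of size $d$, we test $\theta^0=\beta_B^0=0$ using $X=W_B$. Both fits allow at most $\kappa$ nonzero coefficients outside $B$.

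Write the nuisance support as a disjoint union $A^0=A\cup A'$, and put $m=\kappa-|A|$. Define the regression matrix and conditional covariance
$$\Gamma=\Sigma_{AA}^{-1}\Sigma_{AA^c},\qquad \tilde\Sigma=\Sigma_{A^cA^c}-\Sigma_{A^cA}\Gamma.$$
Let $\nu=(dm\log p)^{-2}$. Call $l\in A^c$ a *neighbor* of $j$ if either $j\in A$ and $|\Gamma_{jl}|>\nu$, or $j\in A^c$ and $|\tilde\Sigma_{jl}|>\nu$.

### 5.2 Assumptions

Fix $M\ge1$ and $\gamma\in(0,1)$, and let $p\to\infty$.

**Assumption 3 (Design).** The eigenvalues of $\Sigma$ lie in $[1/M,M]$. Every index has at most $p^{c_0}$ neighbors.

**Assumption 4 (Dimensions).** We have $|A^0|\le\kappa\le p^{1-\gamma}$, $m\ge1$, $d\le p^{c_0}$ and $(\kappa+d)\log p\le c_0n$.

**Assumption 5 (Nuisance signals).** The set $A$ is arbitrary, and $|\beta_j^0|\ge C_0\sigma\sqrt{(\log p)/n}$ for $j\in A$. The set $A'$, possibly empty, is uniform among the subsets of $(A\cup B)^c$ of its size. Its coefficients take arbitrary values. The vector $\beta^0$ is independent of $(W,\varepsilon)$.

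The rows of $\Gamma$ and $\tilde\Sigma$ have norm at most $M^2$. Hence the neighbor condition holds for every well-conditioned $\Sigma$ when $dm\le p^{c_0/5}$. Without that restriction, it holds for first-order autoregressive covariances and for block diagonal covariances with blocks of size at most $p^{c_0}$.

Some condition on small coefficients is to be expected. Cai and Guo (2017) show that uniformly valid root-$n$ intervals need not exist at sparsity above $\sqrt n/\log p$.

### 5.3 Wilks' Phenomenon under Over-Selection

**Theorem 5.1.** *There are $c_0,C_0>0$, depending only on $M$ and $\gamma$, such that the following hold under Assumptions 3–5.*

1. *With probability tending to one, both constrained fits select every index in $A$.*

2. *Wilks' phenomenon holds if*
$$\sqrt d\,\big(d+|A|+m\log p\big)=o(n). \tag{4}$$
*If also $d$ is fixed, then $\sqrt n\,\tilde\Sigma_{BB}^{1/2}(\hat\theta-\theta^0)\xrightarrow{d}N(0,\sigma^2I_d)$.*

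3. *If $A'=\emptyset$ and $d^{3/2}=o(n)$, then (4) is necessary for Wilks' phenomenon.*

Zhao and Shen (2024, Theorem 4.1) assume $\kappa=|A^0|$ and $\sqrt d(d+|A^0|)=o(n)$. Condition (4) identifies the cost of choosing $\kappa$ too large: each surplus variable counts as $\log p$ nuisance parameters. For fixed $d$, the fits may contain $o(n/\log p)$ false variables while $\hat\theta$ keeps the oracle variance.

**Remark 2.** The signal level in the first part does not grow with $m$. For fixed designs, the screening condition of Guo et al. (2020, Theorem 2.3) asks for signals of order $\sigma\sqrt{m(\log p)/n}$.

## 6. Summary

The chi-square limit of the constrained likelihood ratio does not depend on selecting the correct model. For a randomized exposure of fixed dimension, consistency of the nuisance fits is sufficient. In the Gaussian cone model, $\sqrt d\,\delta/n$ determines whether the approximation holds, and the same boundary governs over-selection under confounding.

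The results concern global minimizers and make no claim about the cost of computing them. Theorem 5.1 uses one Gaussian covariance and a bound on the number of neighbors. Site-specific covariances and the removal of that bound remain open.

## A. Proof of Theorem 4.1

The following notation is used in all appendices. For a nonempty compact set $\mathcal H\subset\mathbb R^n$, let $\hat h(y)$ be a measurable nearest point to $y$, and define
$$V(y)=\max_{h\in\mathcal H}\{2\langle y,h\rangle-\|h\|^2\}.$$
Whatever the shape of $\mathcal H$, the function $V$ is convex and Lipschitz, and
$$V(y')\ge V(y)+2\langle y'-y,\hat h(y)\rangle. \tag{5}$$
The profile residual sum of squares is
$$R(\theta)=\min_{h\in\mathcal H}\|\varepsilon-X\theta-h\|^2=\|\varepsilon-X\theta\|^2-V(\varepsilon-X\theta). \tag{6}$$

**Proof of Theorem 4.1.** Take $\mathcal H=(\mathcal F-f^0)\cap\{\|h\|\le r_n\}$. With probability tending to one, $R_0=R(0)$, $R_1=\min R$, and $\hat\theta$ minimizes $R$.

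Put $y_u=\varepsilon-Xu/\sqrt n$ and $\Delta(u)=V(y_u)-V(\varepsilon)$. The event $\mathcal X=\{\|X\|^2\le Cn,\ \|E\|\le b_n\}$ has probability tending to one for a large constant $C$. On $\mathcal X$, (5) gives
$$\Delta(u)\le\frac2{\sqrt n}\big(|\langle Zu,\hat h(y_u)\rangle|+b_nr_n\|u\|\big).$$

Because $\hat h(\varepsilon)$ is independent of $Z$,
$$\mathbb P\big(|\langle Zu,\hat h(\varepsilon)\rangle|>tr_n\|u\|^2\big)\le2e^{-ct^2\|u\|^2}.$$
Given $(Z,E)$, the density of $y_u$ relative to the law of $\varepsilon$ has second moment at most $\exp(J\|Xu\|^2/n)$, by Assumption 1. The Cauchy–Schwarz inequality therefore yields
$$\mathbb P\big(\mathcal X,\ |\langle Zu,\hat h(y_u)\rangle|>tr_n\|u\|^2\big)\le\sqrt2\,e^{(JC-ct^2)\|u\|^2/2}.$$
Sum this over the points $u=\pm2^k\mathbf e_l$, where $k\ge0$ and $\mathbf e_l$ is a coordinate vector. The sum tends to zero as $t\to\infty$, uniformly in $n$. Outside these events, $\Delta(\pm2^k\mathbf e_l)\le2(t+b_n)r_n4^k/\sqrt n$ on $\mathcal X$.

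Every $u$ lies in the convex hull of $\{\pm2^k\mathbf e_l\}_l$ for the least $k\ge0$ with $2^k\ge\|u\|_1$. Convexity extends the upper bound to all $u$. It also gives $\Delta(u)\ge-\Delta(-u)$, since $\Delta(0)=0$. Hence
$$\sup_{u\in\mathbb R^d}\frac{|\Delta(u)|}{1+\|u\|^2}=O_P\Big(\frac{(1+b_n)r_n}{\sqrt n}\Big)=o_P(1). \tag{7}$$

Let $g_n=X^T\varepsilon/\sqrt n$ and $\Omega_n=X^TX/n$. The contributions of $E$ to both are $o_P(1)$. Thus $\Omega_n\to\Omega$ in probability, and $g_n\xrightarrow{d}N(0,\sigma^2\Omega)$ by the Lindeberg theorem. By (6),
$$R(u/\sqrt n)-R(0)=u^T\Omega_nu-2u^Tg_n-\Delta(u).$$
The right side is nonpositive at $\hat u=\sqrt n\hat\theta$, so (7) gives $\hat u=O_P(1)$. Comparing with $u=\Omega_n^{-1}g_n$ then gives
$$\hat u=\Omega_n^{-1}g_n+o_P(1),\qquad R_0-R_1=\sigma^2Q+o_P(1).$$
Finally, $R_0/n\to\sigma^2$ in probability because $r_n=o(\sqrt n)$. □

## B. Proofs of Theorem 4.2 and Corollary 4.3

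From now on, rescale so that $\sigma=1$. The next lemma controls the entire profile through the null fit $\hat h=\hat h(\varepsilon)$.

**Lemma B.1.** *Let $\varepsilon\sim N(0,I_n)$ and let $X$ be fixed of rank $d$. There is a random variable $G$ such that*
$$-2\langle P_X\varepsilon,\hat h\rangle\le R(0)-\min R-Q\le G, \tag{8}$$
$$R(\theta)-R(0)\ge\tfrac14\|X\theta\|^2-\tfrac32Q-G\quad\text{for all }\theta, \tag{9}$$
$$\mathbb Ee^{\lambda G}\le\mathbb E\exp(5\lambda^2\|P_X\hat h\|^2)\quad\text{for all }\lambda\ge1. \tag{10}$$
*If instead $X$ is random as in Theorem 4.2 and $\sup_{\mathcal H}\|h\|^2\le\tau n$, then for $1\le\lambda\le c/\sqrt\tau$ and $x>0$,*
$$\mathbb P\big(X^TX\succeq nI/2,\ G>C\lambda d\tau+x/\lambda\big)\le e^{-x}. \tag{11}$$

**Proof.** Let the columns of $U$ be an orthonormal basis for the span of $X$. Write $\varepsilon=\varepsilon'+Uz$, where $z\sim N(0,I_d)$ is independent of $\varepsilon'=(I-P_X)\varepsilon$. Then $Q=\|z\|^2$. Define
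$$v(a)=V(\varepsilon'+Ua),\qquad G=\sup_a\{v(a)-\tfrac12\|a\|^2\}-v(z).$$
For $a=z-U^TX\theta$, (6) gives
$$R(\theta)-R(0)=\|a\|^2-v(a)-Q+v(z)\ge\tfrac12\|a\|^2-Q-G.$$
This proves the upper bound in (8). It also proves (9), since $\|a\|^2\ge\|X\theta\|^2/2-Q$. Taking $a=0$ in the identity and using (5) proves the lower bound in (8).

Condition on $\varepsilon'$, and let $z'$ be an independent copy of $z$. The Kullback–Leibler divergence of $N(a,I)$ from $N(0,I)$ is $\|a\|^2/2$. Convexity of $v$ and the Donsker–Varadhan inequality give
$$\lambda v(a)\le\lambda\mathbb Ev(a+z')\le\tfrac12\|a\|^2+\log\mathbb Ee^{\lambda v(z')}.$$
For $\lambda\ge1$, it follows that
$$\mathbb Ee^{\lambda G}\le\mathbb Ee^{\lambda(v(z')-v(z))}\le\mathbb E\exp\big(\pi^2\lambda^2\|\nabla v(z)\|^2/8\big).$$
The last step is the Maurey–Pisier inequality (Pisier, 1986). It follows by integrating $\nabla v$ along $z\cos\phi+z'\sin\phi$, $0\le\phi\le\pi/2$, and applying Jensen's inequality. Since $\nabla v(z)=2U^T\hat h$ almost surely, (10) follows.

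On $\{X^TX\succeq nI/2\}$ we have $\|P_X\hat h\|^2\le2\|X^T\hat h\|^2/n$. Given $\varepsilon$, the coordinates of $X^T\hat h/\sqrt n$ are independent with sub-Gaussian norm at most $C\sqrt\tau$. Averaging (10) over this event gives the bound $\exp(C\lambda^2d\tau)$. Markov's inequality proves (11). □

**Proof of Theorem 4.2, part 1.** The covariance bound and Chevet's inequality for sub-Gaussian matrices (Vershynin, 2018, Theorems 4.6.1 and 8.7.1) give
$$\|X^TX/n-I\|=O_P(\sqrt{d/n}),\qquad \mathbb E\sup_{\|a\|\le1}w(Xa)\le C(\sqrt d+\sqrt\delta).$$
Hence, with probability tending to one, $X^TX\succeq nI/2$ and $|\langle X\theta,h\rangle|\le\|X\theta\|\|h\|/2$ for all $\theta$ and $h\in\mathcal C$. Any such pair with $\|\varepsilon-X\theta-h\|\le\|\varepsilon\|$ then satisfies
$$\tfrac12(\|X\theta\|^2+\|h\|^2)\le\|X\theta+h\|^2\le2\sqrt Q\,\|X\theta\|+2w(\varepsilon)\|h\|,$$
and therefore
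$$\|X\theta\|^2+\|h\|^2\le16\{Q+w(\varepsilon)^2\}. \tag{12}$$

The right side has mean $16\rho n$. Fix a large constant $T$. Outside an event of probability $16/T+o(1)$, it is at most $T\rho n$. We may then replace every $\mathcal F^{(k)}-f^0$ by its intersection $\mathcal H_k$ with the ball of squared radius $T\rho n$. Constants below may depend on $T$.

Apply (11) with $\tau=T\rho$ and $\lambda=\max\{1,c/\sqrt{d\tau}\}$. A union bound gives
$$\max_k(G_k)_+=O_P\big(d\rho+\sqrt{d\rho}\log(eN)\big).$$

For the lower bound in (8), condition on $\varepsilon$ with $\|\varepsilon\|^2\le2n$ and $w(\varepsilon)^2\le T\rho n$. The variable $\langle X^T\varepsilon,X^T\hat h_k\rangle/n$ is a sum of $d$ independent terms. Each has mean $\langle\varepsilon,\hat h_k\rangle/n\le T\rho$ and sub-exponential norm at most $C\sqrt\rho$. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$\frac{\langle X^T\varepsilon,X^T\hat h_k\rangle}n\le C\{d\rho+\sqrt\rho(\sqrt{dx}+x)\},\qquad \frac{\|X^T\hat h_k\|^2}n\le C\rho(d+x).$$
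Also $\|X^T\varepsilon\|=O_P(\sqrt{nd})$ and $d/n\le\rho$. Replacing $I/n$ by $(X^TX)^{-1}$ therefore changes the first quantity by $O_P(\rho\sqrt{d(d+x)})$. A union bound and (8) prove (3) with $R_0-R_1$ in place of $\Lambda_n$.

By (12), $0\le\|\varepsilon\|^2-R_i\le8\{Q+w(\varepsilon)^2\}$ for both fits and all $k$. Hence $\Lambda_n=(R_0-R_1)\{1+O_P(\rho+n^{-1/2})\}$ uniformly in $k$. Since $Q=O_P(d)$ and $d/\sqrt n\le\sqrt{d\rho}$, (3) follows. □

**Proof of Theorem 4.2, part 2.** Sufficiency follows from part 1. For necessity, define
$$\psi(y)=\frac{\operatorname{dist}^2(y,\mathcal C)}{\|y\|^2}=1-\frac{w(y)^2}{\|y\|^2}.$$
This depends only on the direction of $y$. Let $\varepsilon'=(I-P_X)\varepsilon$, and let $r'$ be its residual from a nearest point of $\mathcal C$. Then
$$R_1\le\|r'\|^2-\|P_Xr'\|^2.$$

Since $\mathcal C$ is a cone, $\langle r',\varepsilon'\rangle=\|r'\|^2$. The component of $r'$ orthogonal to $\varepsilon'$ thus has squared norm $\|r'\|^2\{1-\psi(\varepsilon')\}$. Given $\varepsilon'$, the span of $X$ is a uniform $d$-dimensional subspace of $(\varepsilon')^\perp$. Consequently,
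$$\|P_Xr'\|^2=\|r'\|^2\{1-\psi(\varepsilon')\}\eta,$$
where $\eta\sim\mathrm{Beta}(d/2,(n-1-d)/2)$ is independent of $\varepsilon'$. Whenever $R_1>0$, both $\psi(\varepsilon)$ and $\psi(\varepsilon')$ are positive, and
$$\Lambda_n\ge\Lambda_n^0+D_n+H_n, \tag{13}$$
where
$$\Lambda_n^0=n\log\frac{\|\varepsilon\|^2}{\|\varepsilon'\|^2},\qquad D_n=n\log\frac{\psi(\varepsilon)}{\psi(\varepsilon')},\qquad H_n=n\{1-\psi(\varepsilon')\}\eta.$$
Set $D_n=0$ if either value of $\psi$ vanishes.

Part 1 with $\mathcal C=\{0\}$ gives $\Lambda_n^0=Q+o_P(\sqrt d)$. The joint law of the directions of $\varepsilon$ and $\varepsilon'$ is orthogonally invariant. It is therefore determined by their inner product and is exchangeable. Thus $D_n$ is symmetric about zero.

Suppose Wilks' phenomenon holds. Then $\mathbb P(R_1=0)\to0$. The variables $(\Lambda_n-d)/\sqrt d$ and $(\Lambda_n^0-d)/\sqrt d$ are tight, and their subsequential limits are integrable with mean zero. By (13) and symmetry, $D_n/\sqrt d$ and $H_n/\sqrt d$ are also tight. Any joint subsequential limit satisfies
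$$\Lambda_\infty\ge\Lambda_\infty^0+D_\infty+H_\infty,\qquad H_\infty\ge0.$$
The positive part of $D_\infty$ is integrable, so symmetry gives $\mathbb ED_\infty=0$. Taking expectations forces $H_\infty=0$, and hence $H_n=o_P(\sqrt d)$.

Now $n\eta/d$ is bounded away from zero in probability, and $\psi(\varepsilon')$ has the law of $\psi(\varepsilon)$. We conclude that
$$\sqrt d\,w(\varepsilon)^2/n\to0\quad\text{in probability}. \tag{14}$$
This argument also applies to a random cone independent of $(X,\varepsilon)$. As $w$ is 1-Lipschitz, $w(\varepsilon)=\sqrt\delta+O_P(1)$. Thus (14) gives $\sqrt d\,\delta=o(n)$.

Finally, if $\sqrt d\,\delta/n\to\infty$, then $H_n/\sqrt d\to\infty$ in probability. The event $\psi(\varepsilon)\ge\psi(\varepsilon')$ has probability at least $1/2$, and on it $\Lambda_n\ge\Lambda_n^0+H_n$. □

**Proof of Corollary 4.3.** For $\|\beta^0\|_0\le k\le\kappa$, all sets $\mathcal F_k-f^0$ contain zero and lie in one union of $\binom p\kappa$ subspaces of dimension at most $q+2\kappa$. From $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$ and Jensen's inequality, this cone has
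$$\delta\le4\log\binom p\kappa+2(q+2\kappa). \tag{15}$$
Apply (3), first with $N=1$ and then with $N\le\kappa+1$. □

## C. Proof of Theorem 5.1

We show that both fits contain $A$ and select no nuisance neighbor of $B$. The problem then reduces to Theorem 4.2.

Put $L=\log p$. Constants other than $c_0,C_0$ depend only on $M,\gamma$, and $c_0,C_0$ are chosen last. We treat the fits together by setting $B_0=\emptyset$ for the null fit and $B_0=B$ for the full fit. Let $R^{(k)}$ be the least residual sum of squares over supports $B_0\cup S$ with $|S|=k$ and $S\cap B=\emptyset$.

**Step 1: Preliminary bounds.** Let $\beta^*$ be the least squares fit on $A^0\cup B_0$. For any fixed integer $C_1\ge8$ and sufficiently small $c_0$, the following hold with probability tending to one:

(i) $\frac12u^T\Sigma u\le\|Wu\|^2/n\le2u^T\Sigma u$ whenever $\|u\|_0\le C_1(\kappa+d)$.

(ii) $\|W^T(Y-W\beta^*)\|_\infty\le C\sqrt{nL}$ and $\|\beta^*-\beta^0\|_\infty\le C\sqrt{L/n}$.

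(iii) At least $p^{1-\gamma/2}$ columns satisfy $|W_l^T\varepsilon|\ge2c_1\sqrt{nL}$.

Statements (i) and (ii) follow from Gaussian tail bounds and union bounds. For (iii), given $\varepsilon$, write $W^T\varepsilon/\|\varepsilon\|$ as an $N(0,I/M)$ vector plus an independent vector. Given the latter, the coordinates are independent. For small $c_1$, each exceeds $4c_1\sqrt L$ in absolute value with probability at least $p^{-\gamma/4}$. A binomial tail bound and $\|\varepsilon\|\ge\sqrt n/2$ give (iii).

Work on these events. If $\hat\beta$, with set $S$, attains $R^{(k)}$ for some $\kappa\le k\le3\kappa$, comparison with $\beta^*$ gives
$$\|W(\hat\beta-\beta^*)\|^2\le C\sqrt{nL}\,\|\hat\beta_{S\setminus A^0}\|_1,\qquad n\|\hat\beta-\beta^*\|^2\le C|S\setminus A^0|L. \tag{16}$$
For $k>\kappa$, some $l\in S\setminus A^0$ therefore has $n\hat\beta_l^2\le CL$. Deleting it shows that
$$R^{(k-1)}\le R^{(k)}+CL,\qquad \kappa<k\le3\kappa. \tag{17}$$

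Now let $\hat\beta$ be any minimizer for $k=\kappa$, with set $\hat S$ and residual $\hat r$. Put
$$h=\hat\beta-\beta^0,\qquad \mathcal M=A\setminus\hat S,\qquad U=(\hat S\cup A')\setminus A.$$
Then $|\hat S\setminus A|=m+|\mathcal M|$ and $|U|\le2m+|\mathcal M|$. Assumption 5, (ii) and (16) give
$$C_0^2|\mathcal M|L\le n\|h_{\mathcal M\cup U}\|^2\le C(m+|\mathcal M|)L.$$
For large $C_0$, it follows that
$$|\mathcal M|\le m,\qquad |U|\le3m,\qquad n\|h_U\|^2\le CmL. \tag{18}$$

We also have $\|Wh\|^2\le C(\kappa+d)L$. If $C_1$ is large, (i) implies that fewer than $C_1(\kappa+d)$ columns satisfy $|W_l^TWh|\ge c_1\sqrt{nL}$. By (iii), some $l\notin B\cup\hat S$ has $|W_l^T\hat r|\ge c_1\sqrt{nL}$. Replacing $j\in\hat S$ by $l$ cannot improve the fit, so
$$\|W_j\hat\beta_j\|\ge\frac{|\langle\hat r+W_j\hat\beta_j,W_l\rangle|}{\|W_l\|}\ge\frac{|W_l^T\hat r|}{\|W_l\|}-\|W_j\hat\beta_j\|.$$
Hence
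$$n\hat\beta_j^2\ge c_2L\quad\text{for every }j\in\hat S. \tag{19}$$

**Step 2: Counting connected sets.** Consider deterministic sets $\mathcal M\subset A$ and $\mathcal N\subset(A\cup B)^c$ of sizes $a\le m$ and $t\le3m$, not both empty. Call the pair *admissible* if each element of $\mathcal N$ can be reached from $\mathcal M\cup B$ by successive moves to neighbors within $\mathcal N$.

Put $D=\lfloor p^{c_0}\rfloor$. Given $\mathcal M$, breadth-first search encodes $\mathcal N$ by marking $t$ of at most $(a+d+t)D$ examined edges. For large $p$, the number of admissible pairs with these sizes is thus at most
$$p^a\binom{(a+d+t)D}{t}\le(ep)^a(2edD)^t\le p^{2a+3c_0t}. \tag{20}$$

For a fixed $\mathcal N$, we have $\mathbb P(|\mathcal N\cap A'|\ge i)\le\binom ti(2p^{-\gamma})^i\le4^tp^{-\gamma i}$. A union bound using (20) shows that, with probability tending to one, every admissible pair satisfies
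$$|\mathcal N\cap A'|\le(3a+5c_0t)/\gamma. \tag{21}$$
Condition on $\beta^0$ with this property. Taking $a=0$, $t=1$ and $5c_0<\gamma$ shows that $A'$ contains no neighbor of $B$.

**Step 3: A profile bound for each pair.** Fix an admissible pair and an integer $0\le j\le a+t$. Set
$$F=\mathcal M\cup\mathcal N,\quad T=A\cup B_0\cup\mathcal N,\quad I=T\setminus F,\quad O=(T\cup B)^c,$$
and $k=\kappa+j-|A|-t$. Gaussian regression gives
$$W_O=W_TH+W',\qquad W_F=W_I\Sigma_{II}^{-1}\Sigma_{IF}+Z,$$
where $H=\Sigma_{TT}^{-1}\Sigma_{TO}$ and $W_I,Z,W'$ are independent. Let $P$ project orthogonally to the columns of $W_I$. Define
$$\mathcal H=\{PW'u:\|\beta_O^0+u\|_0\le k\}\cap\{y:\|y\|^2\le C_2mL\},$$
$$R(\alpha)=\min_{y\in\mathcal H}\|P\varepsilon-PZ\alpha-y\|^2,$$
ignoring cases in which $\mathcal H$ is empty.

Condition on $(W_I,W')$ and work in the range of $P$, whose dimension is at least $n/2$. After its columns are whitened, $PZ$ is a standard Gaussian matrix there. Event (i) implies the Gram matrix condition in (11). Apply (9), (11) with $\lambda=1$, and a chi-square tail bound. Except with probability $2e^{-x}$, event (i) implies
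$$n\|\alpha\|^2\le C\{R(\alpha)-R(0)\}_++C(a+t+x)\quad\text{for all }\alpha.$$
Take $x=(3a+4c_0t)L$. By (20), the total failure probability is at most
$$2\sum_{(a,t)\ne(0,0)}(a+t+1)p^{-a-c_0t}=o(1).$$
Thus, simultaneously for all admissible pairs and all $j$,
$$n\|\alpha\|^2\le C\{R(\alpha)-R(0)\}_++C(a+c_0t)L. \tag{22}$$

**Step 4: Localization.** Return to $\mathcal M=A\setminus\hat S$. Let $\mathcal N$ consist of all indices reachable from $\mathcal M\cup B$ by moves to neighbors within $U$. Suppose $F=\mathcal M\cup\mathcal N$ is nonempty. The pair is admissible by (18).

Take $j=|F\setminus\hat S|$. Then $k=|\hat S\cap O|$ and $j\le a+|\mathcal N\cap A'|\le2m$. For large $C_2$, (i) and (18) give $PW'h_O\in\mathcal H$. With $\hat\alpha=h_F+(Hh_O)_F$,
$$P\hat r=P(\varepsilon-Z\hat\alpha-W'h_O),$$
so $R(\hat\alpha)\le R^{(\kappa)}$. Every residual in the definition of $R(0)$ is produced by $B_0$ and at most $|A|+t+k=\kappa+j$ other columns. Hence $R^{(\kappa+j)}\le R(0)$. Now (17), (21) and (22) give
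$$n\|\hat\alpha\|^2\le C(a+c_0t)L. \tag{23}$$

By maximality of $\mathcal N$, the support of $h_O$ contains no neighbor of $\mathcal M\cup B\cup\mathcal N$. With $T'=B_0\cup\mathcal N$, block inversion gives
$$(Hh_O)_{T'}=\tilde\Sigma_{T'T'}^{-1}\tilde\Sigma_{T'O}h_O,\qquad (Hh_O)_{\mathcal M}=\Gamma_{\mathcal MO}h_O-\Gamma_{\mathcal MT'}(Hh_O)_{T'}.$$
Consequently, by (18) and the definition of $\nu$,
$$\sqrt n\,\|\hat\alpha-h_F\|\le C\nu\sqrt{n(d+m)}\,\|h_U\|_1=o(1).$$

Assumption 5 and (19) give $n\|h_F\|^2\ge\{C_0^2a+c_2|\mathcal N\setminus A'|\}L$. Combining this with (21) and (23),
$$C_0^2a+c_2t\le C_3(a+c_0t).$$
This is impossible if $C_0^2>C_3$ and $c_0<c_2/C_3$. Therefore $\mathcal M=\mathcal N=\emptyset$, which proves part 1.

**Step 5: Reduction to an independent exposure.** Let $O$ now be the set of indices outside $A\cup B$ that are not neighbors of $B$. Let $Z$ be the population regression residual of $W_B$ on $W_A$, and $W'$ that of $W_O$ on $W_{A\cup B}$. Let $P$ project orthogonally to $W_A$. Then
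$$PW_Ou=PW'u+PZ\omega(u),\qquad \omega(u)=\tilde\Sigma_{BB}^{-1}\tilde\Sigma_{BO}u,$$
and $\|\omega(u)\|\le M\nu\sqrt d\,\|u\|_1$. Put $\mathcal U=\{u:\|\beta_O^0+u\|_0\le m\}$. By Step 4, with probability tending to one,
$$R_0=\min_{u\in\mathcal U}\|P(\varepsilon-W'u-Z\omega(u))\|^2,\qquad R_1=\min_{u\in\mathcal U,\ \alpha}\|P(\varepsilon-W'u-Z\alpha)\|^2.$$

Define $R_0'=\min_{u\in\mathcal U}\|P(\varepsilon-W'u)\|^2$. Every $u\in\mathcal U$ is $2m$-sparse. The minimizers for $R_0$ and $R_0'$ both satisfy $n\|u\|^2=O_P(mL)$. For the first, this is (18). For the second, comparison with $u=0$ and the union-of-subspaces bound (15) give $\|PW'u\|^2=O_P(mL)$, and (i) applies.

At either minimizer, $\|PZ\omega(u)\|=O_P(\nu m\sqrt{dL})$. The two objectives there differ by at most
$$\|PZ\omega(u)\|^2+2\|PZ\omega(u)\|\big(\|P_{PZ}\varepsilon\|+\|PW'u\|\big)=o_P(1),$$
because the last bracket is $O_P(\sqrt d+\sqrt{mL})$. Thus $R_0=R_0'+o_P(1)$. Step 1 also gives $R_0\ge n/8$ with probability tending to one when $c_0$ is small. Hence
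$$\Lambda_n=n\log(R_0'/R_1)+o_P(1). \tag{24}$$

The leading term is the statistic for response $\varepsilon$, exposure $Z$ and nuisance set
$$\mathcal F'=\operatorname{span}(W_A)+W'\mathcal U.$$
This set contains zero and is independent of $(Z,\varepsilon)$. By (15), it lies in a cone with $\delta\le C(|A|+mL)$. The matrix $Z\tilde\Sigma_{BB}^{-1/2}$ is standard Gaussian. Under (4), part 1 of Theorem 4.2, applied conditionally on $\mathcal F'$, gives Wilks' phenomenon.

For fixed $d$, (12) verifies the consistency hypothesis of Theorem 4.1 in the reduced problem. Its estimator is $\hat\theta+\omega(u)$, where $u$ comes from the full fit, and $\sqrt n\,\omega(u)=o_P(1)$ by (18). This proves part 2.

Finally, suppose $A'=\emptyset$ and $d^{3/2}=o(n)$. Then $\mathcal F'$ is a cone. If Wilks' phenomenon holds, (24) and (14) imply $\sqrt d(\|\varepsilon\|^2-R_0')/n\to0$ in probability. On the other hand, $A\subset\hat S$, (i) and (19) give
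$$\|\varepsilon\|^2-R_0=\|P_{W_A}\varepsilon\|^2+\|PW\hat\beta\|^2\ge\|P_{W_A}\varepsilon\|^2+cmL.$$
Since $\|P_{W_A}\varepsilon\|^2\sim\chi^2_{|A|}$, condition (4) follows. This proves part 3. □
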